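# One Linear Recursion for Full, Cyclic, and Randomized Moving-Average Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of Theorem 1 of *Constrained Stochastic Multi-Objective Optimization*. That theorem asserts that moving-average estimates of values and gradients are almost surely consistent, and that a prescribed schedule yields mean-square error $\mathcal O(t^{-1/2})$, under full, cyclic, and randomized updates. Firstly, we write all the estimation errors as one linear recursion. Secondly, we derive both conclusions from a single bound on its weights. The only theorem imported is the convergence of $L^2$-bounded martingales. One clause of the original statement is false as printed: cyclic consistency fails for some non-monotone momentum sequences. We prove that clause for exactly the sequences for which it is true, and every other clause with no added hypothesis.

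## 1 Introduction

When objectives and constraints are expectations, an algorithm must estimate their values and gradients at a point that keeps moving. The paper *Constrained Stochastic Multi-Objective Optimization*, cited below as [CSMOO], uses moving averages for this task and allows just one block of the gradient estimate to be refreshed per iteration. Its main result, Theorem 1, states that these estimates track the true quantities. The proof has eight parts, one for each of four estimators and two conclusions. It expands the squared error, applies Young's inequality, and then invokes a supermartingale theorem for consistency and a Chung-type lemma for the rate.

That route needs the error to contract at every step, which a block waiting for its turn does not do. We work with the linear equation for the error and ask only that each block receive a fixed share of the weight over long intervals. Our contributions are the following.

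- We prove both conclusions for all four estimators at once. The selection rule enters through one constant $K$, and the two convergence theorems above are replaced by one elementary lemma, proved in full, and $L^2$ martingale convergence.
- We obtain the rate with an explicit constant, for every number of blocks and every positive lower bound on the selection probabilities.
- We show that cyclic consistency needs a condition missing from [CSMOO], and that our condition is necessary and sufficient. Every nonincreasing momentum sequence satisfies it.

**Notations.** An *interval* is a finite set of consecutive nonnegative integers. For a sequence $c=(c_t)_{t\ge0}$ and a finite set $I$, we write $c(I)=\sum_{t\in I}c_t$. Operations on sequences are termwise. The Euclidean norm is $\|\cdot\|$, and $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$.

## 2 Related Works

### 2.1 Squared-Error Analysis

Gradient averaging goes back at least to Ruszczyński (1980), and Liu et al. (2019) use it for problems with stochastic constraints. The shortest earlier analysis known to us starts from a one-step bound on the squared error (Wang et al., 2017, Lemma 2; Mokhtari et al., 2020, Lemma 1). Consistency then follows from the theorem of Robbins and Siegmund (1971), and rates from a lemma in the style of Chung (1954). These one-step bounds concern full updates. [CSMOO] follows the same route and adds separate arguments for the two block rules.

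### 2.2 Linear Analysis

Combining a convergent random series with Kronecker's lemma is Kolmogorov's method for the strong law of large numbers. Weighted averages of the noise were used in stochastic approximation by Walk and Zsidó (1989) and Wang et al. (1997). The closest work in method is Karandikar et al. (2025), which treats a fixed target. Parts (i) and (ii) of our Lemma 2 are essentially contained in their Lemma 10 and its proof.

Separating a momentum error into noise and drift is also standard (Cutkosky and Mehta, 2020; Chayti and Jaggi, 2026; Khodadadian, 2026), as is cutting a weighted sum at time $t/2$ (Bach and Moulines, 2011).

### 2.3 Asynchronous Updates

Karandikar and Vidyasagar (2021) study intermittently updated averages with a fixed target. Our balance condition is akin to the requirement of Borkar (1998) that components be updated comparably often. What we add is that one interval condition controls a moving target both pathwise and in mean square, and that it is exact for cyclic updates.

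## 3 Preliminaries

**Estimators.** Let $\mathcal X\subset\mathbb R^d$ be compact with diameter $D$, and let $x_t\in\mathcal X$ be the iterates. Let $h$ be the quantity to be tracked. It may be an objective $f_i$, a constraint $g_j$, the gradient of either, or block $r$ of such a gradient, out of $k$ blocks. Write $h(x_t,\xi_t)$ for its sample. The estimators in Equations (3), (4), and (7) of [CSMOO] all have the form

$$\hat h_t=(1-a_t)\hat h_{t-1}+a_t\,h(x_t,\xi_t),\qquad \hat h_{-1}=0,\qquad a_t=\rho_tR_t. \tag{1}$$

Here $\rho_t\in(0,1]$ is deterministic, and $R_t\in\{0,1\}$ indicates a refresh:

- *Full (values or gradients):* $R_t=1$.
- *Cyclic:* $R_t=1$ exactly when $r=(t\bmod k)+1$.
- *Randomized:* $\mathbb P(R_t=1\mid\mathcal F_t)\ge p_{\min}>0$.

**Conventions.** The $\sigma$-algebra $\mathcal F_t$ records everything before the draws of iteration $t$, including $x_t$. Given $\mathcal F_t$, the selection $R_t$ is independent of $\xi_t$. [CSMOO] uses these conventions in its Equations (29) and (44).

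**Assumption 1** (Noise). *The errors $w_t=h(x_t,\xi_t)-h(x_t)$ satisfy $\mathbb E[w_t\mid\mathcal F_t]=0$ and $\mathbb E[\|w_t\|^2\mid\mathcal F_t]\le\varepsilon^2$.*

**Assumption 2** (Momentum). *We have $\sum\rho_t=\infty$, $\sum\rho_t^2<\infty$, and, almost surely, $\sum_{t\ge1}\|x_t-x_{t-1}\|^2/\rho_t<\infty$.*

**Assumption 3** (Regularity). *The map $h$ is $L$-Lipschitz on $\mathcal X$.*

For every choice of $h$ above, these follow from Assumptions 1, 2, and 4 of [CSMOO], respectively.

## 4 Methodology

We first reduce the three selection rules to one condition, and then state the theorem and its converse.

### 4.1 The Balance Condition

Each rule has a deterministic lower bound $\alpha_t\le\mathbb E[a_t\mid\mathcal F_t]$, given in the table below. We call the estimator *balanced* if, for some $K\ge1$,

$$\rho(I)\le K\bigl(1+\alpha(I)\bigr)\qquad\text{for every interval } I. \tag{2}$$

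| Rule | $\alpha_t$ | Condition (2) holds with |
|---|---|---|
| Full | $\rho_t$ | $K=1$, always |
| Randomized | $p_{\min}\rho_t$ | $K=1/p_{\min}$, always |
| Cyclic | $a_t$ | $K=k$, if $\rho$ is nonincreasing |

The first two rows are immediate. For the third, cut $I$ just before each refresh. The initial piece has at most $k-1$ terms, each at most $1$. A piece starting at a refresh time $s$ has at most $k$ terms, each at most $\rho_s=a_s$. Hence $\rho(I)\le k-1+k\,a(I)$.

### 4.2 Consistency and Rate

**Theorem 1** (Consistency and rate). *Let Assumptions 1 and 3 hold, and put $e_t=\hat h_t-h(x_t)$.*

*i) Under Assumption 2, $e_t\to0$ almost surely for the full and randomized rules. The same holds for the cyclic rule whenever it is balanced, in particular whenever $\rho$ is nonincreasing.*

*ii) Let $x_t=x_{t-1}+\gamma_td_t$ with $\|d_t\|\le D$, and take $\rho_t=4(t+16)^{-1/2}$ and $\gamma_t=2(t+16)^{-3/4}$. Then, for all three rules and all $t\ge0$,*

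$$\mathbb E\|e_t\|^2\le\frac{120K^2(\varepsilon^2+3KG^2)}{(t+16)^{1/2}},\qquad G=\max\Bigl\{\frac{LD}{4},\ \max_{\mathcal X}\|h\|\Bigr\}, \tag{3}$$

*where $K$ is given in the table.*

Summing squared errors over the $k$ blocks gives both conclusions for the whole gradient. The bound $\|d_t\|\le D$ is the one used in Equation (46) of [CSMOO], and any other constant may replace $D$. Part ii) does not use Assumption 2, which its schedule violates because $\sum\rho_t^2=\infty$.

Thus Theorem 1 contains every clause of the original theorem, except that cyclic consistency is restricted to balanced schedules. This restriction cannot be weakened.

**Theorem 2** (Necessity of balance). *Let $\sum\rho_t=\infty$ and $\sum\rho_t^2<\infty$, and suppose that the cyclic rule is not balanced for some block. Then there are a noiseless quadratic objective and deterministic iterates that satisfy Assumptions 1, 2, and 4 of [CSMOO], but for which the gradient error does not tend to zero.*

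## 5 Examples

**An unbalanced schedule.** Take two scalar blocks, $\mathcal X=[0,1]^2$, $f(x,\xi)=x^{(2)}$, and $x_t\equiv0$. Let $\rho_t=1/(t+2)$ for even $t$ and $\rho_t=2^{-t-2}$ for odd $t$. All hypotheses of the original consistency statement hold. The second block is refreshed only at odd times, so its estimate never exceeds $\sum_{t\text{ odd}}\rho_t=1/6$. The true partial derivative is $1$.

**Many blocks.** Lemma 4 of [CSMOO] requires a constant $c>1$, and it is applied with $c=2/\sqrt k$ and $c=2p_{\min}$. This excludes cyclic selection for $k\ge4$ and randomized selection for $k\ge2$. The bound (3) covers these cases, with $K=k$ for both cyclic and uniformly random selection.

## 6 Conclusions, Further Works, and Limitations

**Conclusions.** Consistency and the $\mathcal O(t^{-1/2})$ rate both follow from one bound on the weights of a linear recursion. The proof needs no subsampling of the iterations and no interpolation between refreshes.

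**Limitations and further works.** We have not optimized the dependence of (3) on $K$. Like the original theorem, our results concern the estimators along any admissible sequence of iterates. The penalty reformulation in Theorems 2 and 3 of [CSMOO] and the convergence of its outer algorithms are separate questions, not treated here.

# Appendix

Section A states the two lemmas, and Section B proves the theorems.

## A Important Lemmas

**Lemma 1** ($L^2$ martingale convergence; Williams, 1991, Section 12.1). *Let $z_t$ be $\mathcal F_{t+1}$-measurable random vectors with $\mathbb E[z_t\mid\mathcal F_t]=0$ and $\sum\mathbb E\|z_t\|^2<\infty$. Then $\sum z_t$ converges almost surely.*

The second lemma is deterministic. Given gains $a_t\in[0,1]$ and a scalar or vector sequence $c$, define $S_{-1}(c)=0$ and $S_t(c)=(1-a_t)S_{t-1}(c)+c_t$. Equivalently,

$$S_t(c)=\sum_{s=0}^tP_{s,t}\,c_s,\qquad P_{s,t}=\prod_{u=s+1}^t(1-a_u). \tag{4}$$

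The weights $P_{s,t}$ are nonnegative and nondecreasing in $s$.

**Lemma 2.**

*(i) $S_t(c)$ is a convex combination of the sums $c_s+\dots+c_t$, $0\le s\le t$.*

*(ii) If $\sum a_t=\infty$ and $\sum c_t$ converges, then $S_t(c)\to0$.*

*(iii) If $M,M'\ge0$ and $\rho(I)\le M+M'a(I)$ for every interval $I$, then $S_t(\rho)\le M+M'$.*

*Proof.* (i) Use induction, with $S_0(c)=c_0$ and $S_t(c)=(1-a_t)\bigl(S_{t-1}(c)+c_t\bigr)+a_tc_t$.

(ii) Fix $N$. For $t>N$, the terms $s\le N$ of (4) sum to $P_{N,t}S_N(c)$. This tends to $0$, since $P_{N,t}\le\exp(-a_{N+1}-\dots-a_t)$. By (i), applied with $c_0,\dots,c_N$ replaced by zero, the sum of the other terms has norm at most $\sup_{I\subset(N,\infty)}\|c(I)\|$. This supremum tends to $0$ as $N\to\infty$, by the Cauchy criterion.

(iii) Induction gives $S_t(a)\le1$, and (i) gives $S_t(\rho-M'a)\le M$. Conclude by linearity. ∎

## B Detailed Proofs

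### B.1 Proof of Theorem 1

Put $h_t=h(x_t)$ for $t\ge0$, and $h_{-1}=e_{-1}=0$. Let $b_t=(1-a_t)(h_{t-1}-h_t)$. Subtracting $h_t$ from (1) gives $e_t=(1-a_t)e_{t-1}+a_tw_t+b_t$, that is,

$$e_t=S_t(aw)+S_t(b). \tag{5}$$

We have $\mathbb E[w_t\mid\mathcal F_t,a_t]=0$ by conditional independence, and $\|b_t\|\le L\|x_t-x_{t-1}\|$ for $t\ge1$. By Section 4.1, condition (2) holds in every case of the theorem, so the rules need no longer be distinguished.

**1. Asymptotic Consistency.** Almost surely, the three series

$$\sum a_tw_t,\qquad\sum\bigl(\mathbb E[a_t\mid\mathcal F_t]-a_t\bigr),\qquad\sum\|b_t\|^2/\rho_t$$

converge. For the first two this is Lemma 1, since their terms have second moments at most $\varepsilon^2\rho_t^2$ and $\rho_t^2$. For the third it follows from Assumption 2. Fix such an outcome.

The second series has bounded partial sums, so there is a finite $M\ge0$ with $\alpha(I)\le M+a(I)$ for all intervals $I$. By (2),

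$$\rho(I)\le K(1+M)+K\,a(I).$$

Since $\sum\rho_t=\infty$, this forces $\sum a_t=\infty$. By Lemma 2(iii), it also shows that $S_t(\rho)$ is bounded. Applying the Cauchy–Schwarz inequality to $S_t(b)$, and then Lemma 2(ii) to the first and third series, we get

$$\|e_t\|\le\|S_t(aw)\|+\sqrt{S_t(\rho)\,S_t\bigl(\|b\|^2/\rho\bigr)}\longrightarrow0 .$$

**2. Non-asymptotic Analysis.** Let $\bar S_t$ and $\bar P_{s,t}$ be defined by (4) with the deterministic gains $\alpha_t/2$. Condition (2) and Lemma 2(iii) give

$$\bar S_t(\rho)\le3K\qquad\text{for all }t. \tag{6}$$

Since $\rho_0=1$ and $\gamma_t=\rho_t^{3/2}/4$, we have $\|b_t\|\le G\rho_t^{3/2}$ for all $t\ge0$. Also,

$$\mathbb E[(1-a_t)^2\mid\mathcal F_t]\le1-\alpha_t\le(1-\alpha_t/2)^2\le1-\alpha_t/2 .$$

Both $S_{t-1}(aw)$ and $S_{t-1}(b)$ are $\mathcal F_t$-measurable. Hence

$$\begin{aligned}
\|S_t(aw)\|_{L^2}^2&\le(1-\alpha_t/2)\,\|S_{t-1}(aw)\|_{L^2}^2+\varepsilon^2\rho_t^2,\\
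\|S_t(b)\|_{L^2}&\le(1-\alpha_t/2)\,\|S_{t-1}(b)\|_{L^2}+G\rho_t^{3/2}.
\end{aligned}$$

The first line uses $\mathbb E[w_t\mid\mathcal F_t,a_t]=0$, and the second uses the triangle inequality. By induction, the left sides are at most $\varepsilon^2\bar S_t(\rho^2)$ and $G\bar S_t(\rho^{3/2})$. Cauchy–Schwarz and (6) give $\bar S_t(\rho^{3/2})^2\le3K\bar S_t(\rho^2)$, so (5) yields

$$\mathbb E\|e_t\|^2\le2(\varepsilon^2+3KG^2)\,\bar S_t(\rho^2). \tag{7}$$

Finally, let $\tau=\lfloor t/2\rfloor$. Then $\rho_\tau\le2\rho_t$ and $t-\tau+1\ge1+t/16=\rho_t^{-2}$. Keeping only the terms $s\ge\tau$ in (6) gives $(t-\tau+1)\bar P_{\tau,t}\,\rho_t\le3K$, and so $\bar P_{\tau,t}\le3K\rho_t$. Splitting the sum at $\tau$ and using (6) again,

$$\bar S_t(\rho^2)\le\bar P_{\tau,t}\,\bar S_\tau(\rho)+\rho_\tau\,\bar S_t(\rho)\le3K(3K+2)\rho_t\le15K^2\rho_t .$$

Substituting this into (7) proves (3). ∎

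*Remark.* We took $\rho_t>0$ because Assumption 2 divides by it. If zeros are admitted with the convention $0/0=0$, the consistency proof still applies once the single term $P_{0,t}b_0\to0$ is set aside.

### B.2 Proof of Theorem 2

Suppose (2) fails for block $r$ and every $K$. Here $a_t=\alpha_t$ is deterministic.

**Intervals with little refresh weight.** We claim that for all $N,H\ge1$ there is an interval $I\subset[N,\infty)$ with $a(I)\le1/2$ and $\rho(I)\ge H$.

Enlarge $N$ to an integer such that $a_t\le1/4$ for $t\ge N$. Any interval $J\subset[N,\infty)$ can be cut into at most $1+4a(J)$ pieces, each with $a$-sum at most $1/2$: end a piece as soon as its sum reaches $1/4$. If the claim were false, we would have $\rho(J)\le H(1+4a(J))$. The indices below $N$ contribute at most $N$ to any interval, so (2) would hold with $K=N+4H$, a contradiction.

Choose successive disjoint intervals $I_1,I_2,\dots\subset[1,\infty)$ with $a(I_n)\le1/2$ and $\rho(I_n)\ge k2^n$. For each $n$, some block is selected at a set of times $J_n\subset I_n$ with $\rho(J_n)\ge2^n$. Passing to a subsequence, we may assume that it is always the same block $j$.

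**The instance.** Take $k$ scalar blocks, $\mathcal X=[0,1]^k$, and $f(x,\xi)=\frac12(x^{(1)}+\dots+x^{(k)})^2$. Start at $x_0=0$ and move only coordinate $j$, so that $\nabla_rf(x_t)=x_t^{(j)}$. During each $I_n$, move this coordinate from one endpoint of $[0,1]$ to the other, by steps of length $\rho_t/\rho(J_n)$ at the times $t\in J_n$. Keep it fixed at all other times. In particular, a block of $x_t$ moves only when it is selected. Then

$$\sum_{t\ge1}\frac{\|x_t-x_{t-1}\|^2}{\rho_t}=\sum_{n\ge1}\frac1{\rho(J_n)}\le1,$$

so all the required assumptions hold.

The estimate of $\nabla_rf$ stays in $[0,1]$ and changes by at most $a_t$ at time $t$. Across $I_n$ it therefore moves by at most $1/2$, while its target moves by $1$. The error changes by at least $1/2$ across every $I_n$, so it does not tend to zero. ∎
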